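\documentclass{article}
\usepackage{amsmath,amssymb,natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\tvg}{\tilde{\mathbf{g}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\qed}{\hfill$\Box$\medskip}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{Necessary and sufficient conditions for the chi-square limit of two-sample quadratic forms with estimated directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two samples of curves are compared through a quadratic form in their projections on $k$ directions, which may depend on the data and the group labels in any way. Necessary and sufficient conditions are found for the chi-square approximation to hold for all estimators of the directions that have a given accuracy. The number $k$ may grow, the directions need not converge, and no boundedness or entropy hypothesis is made. For covariance operators with polynomially decaying eigenvalues, the required $L^2$ accuracy is exactly $o(1/k)$, and the worst-case size at the threshold is computed.
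\end{abstract}

\section{Introduction}

Samples of curves are now common in statistical practice, and a basic question about them is whether two groups share a distribution. Throughout, $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ are independent i.i.d.\ samples in $L^2(J)$, for an interval $J$, and $N=m+n$. The null hypothesis $H_0$ says that their laws coincide. Many tests begin by projecting the curves on directions $\vf=(f_1,\dots,f_k)$. Put
\begin{equation}\label{Q}
\nu(f)=\sqrt{mn/N}\,\langle \bar X-\bar Y,f\rangle,\qquad
Q(\vf)=\nu(\vf)^t\,\hat C(\vf)^{-1}\nu(\vf),
\end{equation}
where $\nu(\vf)=(\nu(f_j))_{j\le k}$ and $\hat C(\vf)$ is the within-group covariance matrix of the projections, with divisor $N-2$.

Several choices of directions have been studied. \citet{lgk} obtain exact tests for Gaussian vectors when the directions are functions of the total sum of squares matrix. \citet[Ch.~5]{hk} use a fixed number of principal components. \citet{fhks} let that number grow slowly, for distinct eigenvalues $\lambda_j$ and under conditions that include $k^{1/4}(\sum_{j\le k}\lambda_j^{-1})^{3/8}=o(N^{3/32})$. \citet{ps} give sufficient conditions for empirical likelihood tests with a growing number of estimated constraints. For the one-sample Hotelling statistic with nonrandom coordinates, \citet{wz} characterize the laws that give a chi-square limit in fixed dimension, and \citet{lpz} characterize the $F$ approximation for symmetric i.i.d.\ entries in growing dimension.

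Our starting point is the theorem of \citet[Proposition 2]{boq}, which applies to any method of estimating the directions. Its hypotheses are that $k$ is fixed, that $\|X\|$ is bounded by a constant, and that the estimated directions $\tilde g_j$ belong to a class $\cG$ with a square integrable envelope and a finite entropy integral. The $\tilde g_j$ must also converge in probability in $L^2(J)$ to functions whose projections have a nonsingular covariance matrix. The conclusion is that $Q(\tvg)\to\chi^2_k$ in distribution under $H_0$. The proof uses asymptotic equicontinuity, in the manner of \citet{poll} and \citet{vw}. Arguments of this type give sufficient conditions only, and do not tell how accurate the directions must be when $k$ is large.

In this article we determine when such a conclusion holds.

\begin{itemize}
\item For any $k=o(N)$, Proposition \ref{main} gives a necessary and sufficient condition for the chi-square approximation to hold for all estimators in a neighborhood of a reference set of directions. It involves two numbers computed from the pooled sample. The first alone decides whether the test keeps its level. In a wider range, the least favorable statistic is still chi-square after a shift.
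\item For fixed $k$ and an arbitrary class $\cG$, Proposition \ref{fixed} shows that equicontinuity of $\nu$ at the limiting directions is necessary as well as sufficient. For $\cG=L^2(J)$ this means $\E\|X\|^2<\infty$. The theorem of \citet{boq} is a special case of the sufficiency.
\item For polynomially decaying eigenvalues, Proposition \ref{poly} shows that all estimators within $\eps$ of the first $k$ eigenfunctions give the chi-square approximation if and only if $k\eps\to0$. It also gives the limit of the worst-case size.
\end{itemize}

The converses and the shift assume comparable sample sizes. The sufficiency of $\E\|X\|^2<\infty$ for fixed $k$ also follows from the central limit theorem in Hilbert space, and we claim no novelty for it. Maximizing over all selection rules is the viewpoint of \citet{berk}, who use it for model selection in Gaussian regression. Our first condition is a critical radius of the type used by \citet{bbm} and \citet{chat} to measure estimation risk.

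Section \ref{sec2} sets up the neighborhoods and the quantities that enter the conditions. The general results are proved in Section \ref{sec3}, and Section \ref{sec4} evaluates the conditions for errors measured in $L^2(J)$.

\section{The statistic and its admissible directions}\label{sec2}

We assume $H_0$ from now on, and $N\ge3$. List the $N$ curves in uniformly random order as $Z_1,\dots,Z_N$, and let $I$ be the set of positions of the first sample. The $Z_i$ are i.i.d., and $I$ is a uniform subset of size $m$ independent of them. We call an object \emph{blind} if it is a measurable function of $Z_1,\dots,Z_N$. Nonrandom functions are blind, and so are the eigenfunctions of the covariance operator $\hat\Sigma$ of the pooled sample (with divisor $N-1$). The symbols $\Pb_*$, $\E_*$, $\Var_*$ refer to the conditional law given the $Z_i$.

In $\R^N$ we write $y\cdot z$ and $|y|$ for the inner product and norm, and $\one$ for the vector of ones. Define the label vector and the score map by
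\[
e=c_N\Big(\one_I-\frac mN\one\Big),\quad c_N^2=\frac{N(N-1)}{mn},\qquad
s(f)=\frac{(\langle Z_i-\bar Z,f\rangle)_{i\le N}}{\sqrt{N-1}}.
\]
Then $s(f)\cdot e=\nu(f)$ and $s^*s=\hat\Sigma$. Since $e$ is exchangeable, orthogonal to $\one$ and of squared length $N-1$,
\begin{equation}\label{iso}
\E_*e=0,\qquad \E_*(y\cdot e)^2=|y|^2\quad\text{for } y\perp\one .
\end{equation}
The \emph{score space} of $\vf$ is the span of the $s(f_j)$. Let $T(\vf)$ be the squared length of the projection of $e$ on it. The Gram matrix of the $s(f_j)$ is $\{(N-2)\hat C+\nu\nu^t\}/(N-1)$, so the Sherman--Morrison formula gives
\[
Q(\vf)=q(T(\vf)),\qquad q(t)=\frac{(N-2)t}{N-1-t}.
\]
This formula, with $q(N-1)=\infty$, defines $Q$ when $\hat C$ is singular.

A neighborhood is specified by three blind objects. They are a \emph{reference} $\vg=(g_1,\dots,g_k)$, a seminorm $p$ on $\R^k$, and a nonempty, closed, bounded, convex and symmetric set $\cK\subset L^2(J)$. We say that $\vf$ is \emph{admissible} if
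\begin{equation}\label{adm}
\sum_{j\le k}\gamma_j(f_j-g_j)\in p(\gamma)\,\cK\qquad\text{for all }\gamma\in\R^k .
\end{equation}
For $p(\gamma)=\sum\eps_j|\gamma_j|$ this says that $f_j-g_j\in\eps_j\cK$ for each $j$. For $p(\gamma)=\eps|\gamma|$ it bounds the error in operator norm. The set $\cK$ may be a ball of $L^2(J)$, a ball of smooth functions, or the intersection of the two.

An \emph{admissible estimator} is any random admissible $\tvg$. It may use the labels without restriction. For measurability, we take the probability space to be complete and $\cK$ to be the closure of a sequence of blind functions.

Suppose that the $s(g_j)$ are linearly independent. Let $\cS$ be their span and $P$ the projection on it, and regard $p$ as a seminorm on $\cS$ through $p(\sum\gamma_js(g_j))=p(\gamma)$. Put
\[
x=Pe,\qquad r(u)=s(u)-Ps(u),\qquad \cR=r(\cK).
\]
The set $\cR$ is compact, convex and symmetric. Define
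\[
\kappa=\max_{u\in\cK}p(Ps(u)),\quad
\ell=\max_{v\in\cS,\,|v|=1}p(v),\quad
a=\{\E_*p(x)^2\}^{1/2},\quad
d=\max_{z\in\cR}|z| .
\]
Note that $a\le\ell\sqrt k$. We call the neighborhood \emph{regular} if the $s(g_j)$ are linearly independent and $\kappa\le1/2$. This replaces nonsingularity of the limiting covariance: it prevents an admissible error from cancelling a combination of the reference scores.

The local width of $\cR$ is
\[
w(t)=(\E_*W_t^2)^{1/2},\qquad W_t=\max\{z\cdot e:\ z\in t\cR,\ |z|\le1\}.
\]
It is bounded and nondecreasing, and $w(t)/t$ is nonincreasing, so it is continuous for $t>0$. The two numbers in our conditions are the positive solution $\tau$ of
\begin{equation}\label{tau}
w(\ell+a/\tau)=\tau,
\end{equation}
which is unique, and
\begin{equation}\label{L}
L=\E_*\Lambda,\qquad \Lambda=\min_{v\in\cS}\{d^2p(v)^2+|v-x|^2\}.
\end{equation}
If $d\ell=0$ we set $\tau=0$. Both numbers are blind. Taking $v=x$, and applying the Cauchy--Schwarz inequality to $p(x)\le p(v)+\ell|v-x|$, we get
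\begin{equation}\label{Lb}
\frac{a^2d^2}{1+\ell^2d^2}\le L\le a^2d^2 .
\end{equation}

\section{Limit theorems for the statistic}\label{sec3}

The samples are called \emph{balanced} if $\min(m,n)\ge\theta N$ for a fixed $\theta>0$. In this section $c$ and $C$ are positive constants depending only on $\theta$.

We first recall an inequality for random subsets. Obtain $e'$ from $e$ by exchanging a uniform element of $I$ with a uniform element of its complement, and let $\delta=e-e'$. This is a step of the Bernoulli--Laplace chain, which is reversible with spectral gap $N/(mn)$ \citep{ds}. Hence, for every function $f$,
\begin{equation}\label{poin}
\Var_*f(e)\le\frac{mn}N\,\E_*\big(f(e)-f(e')\big)_+^2 .
\end{equation}
For balanced samples $|\delta|^2\le4/\theta$. Also, for any vector $y$ that may depend on $e$, the inequality $(y_i-y_j)^2\le2y_i^2+2y_j^2$ gives
\begin{equation}\label{step}
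\frac{mn}N\,\E_*\{(y\cdot\delta)^2\mid e\}\le\frac{2(N-1)}{\min(m,n)}|y|^2\le\frac2\theta|y|^2 .
\end{equation}

\begin{lemma}\label{conc}
Let the samples be balanced.

(a) If $f$ is convex on $\R^N$, with subgradient $\nabla f$, then $\Var_*f(e)\le(2/\theta)\E_*|\nabla f(e)|^2$.

(b) Let $f$ be a nonzero seminorm with $f(\one)=0$ and Lipschitz constant $b$, and let $\sigma^2=\E_*f(e)^2$. Then $\E_*f(e)^8\le C\sigma^8$, and
\[
\Pb_*\{f(e)\ge\sigma/2\}\ge\frac\theta{16},\qquad
\Pb_*\{f(e)<\sigma/2\}\le\frac{15b^2}{\theta\sigma^2}.
\]
\end{lemma}

\noindent\emph{Proof:} Part (a) follows from $f(e)-f(e')\le\nabla f(e)\cdot\delta$, (\ref{poin}) and (\ref{step}).

In (b), there is $z\perp\one$ with $|z|=b$ and $f(y)\ge|z\cdot y|$ for all $y$. Thus $b\le\sigma$, by (\ref{iso}). Part (a) applied to $f^2$ gives $\Var_*f^2\le8b^2\sigma^2/\theta$, and so $\E_*f^4\le9\sigma^4/\theta$. The two probability bounds are now the Paley--Zygmund and Chebyshev inequalities for $f^2$. Part (a) applied to $f^4$ gives
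\[
\E_*f^8\le(\E_*f^4)^2+(32/\theta)\,\sigma^2(\E_*f^8)^{3/4},
\]
which bounds the eighth moment. \qed

The next lemma describes the admissible score spaces as graphs over $\cS$.

\begin{lemma}\label{graph}
Let the $s(g_j)$ be linearly independent and $\kappa<1$.

(a) The score space of an admissible $\vf$ equals $\{v+Av:v\in\cS\}$ for a linear map $A$ with $Av\in(1-\kappa)^{-1}p(v)\cR$. Moreover,
\begin{equation}\label{var}
T(\vf)-T(\vg)=\max_{v\in\cS}\{2Av\cdot e-|Av|^2-|v-x|^2\},
\end{equation}
and at the maximum $v+Av$ is the projection of $e$ on the score space.

(b) If $z\in(1+\kappa)^{-1}\cR$ and $\phi$ is a linear functional on $\cS$ with $|\phi|\le p$, then the map $Av=\phi(v)z$ arises from an admissible $\vf$.
\end{lemma}

\noindent\emph{Proof:} Identify $\vf$ with the linear map $U:\cS\to L^2(J)$ given by $Us(g_j)=f_j-g_j$. Admissibility means $Uv\in p(v)\cK$, and the score space is $\{v+s(Uv):v\in\cS\}$.

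(a) The map $B=PsU$ satisfies $p(Bv)\le\kappa p(v)$, so $p(v+Bv)\ge(1-\kappa)p(v)$. If $v+Bv=0$, then $p(v)=0$, whence $Uv=0$ and $v=0$. Thus $\mathrm{Id}+B$ is invertible, and $A=rU(\mathrm{Id}+B)^{-1}$ has the stated properties. Now $T(\vf)$ is the maximum of $2y\cdot e-|y|^2$ over the score space, attained at the projection of $e$. Substituting $y=v+Av$ and using $T(\vg)=|x|^2$ gives (\ref{var}).

(b) Write $z=r(u)/(1+\kappa)$ with $u\in\cK$, and put $b=Ps(u)$ and $\psi=\phi/(1+\kappa)$. Since $1-\psi(b)\ge1/(1+\kappa)$, the map $Uv=\psi(v)u/(1-\psi(b))$ is admissible. For $v'=v+Bv$ we have $\psi(v')=\psi(v)/(1-\psi(b))$. Therefore $v+s(Uv)=v'+\phi(v')z$. \qed

In a regular neighborhood the admissible tuples form a weakly compact set, and all their score spaces have dimension $k$. Hence the extremes
\[
D^+=\max_{\vf}T(\vf)-T(\vg),\qquad D^-=T(\vg)-\min_{\vf}T(\vf)
\]
over admissible $\vf$ are attained. By measurable selection, they are attained by admissible estimators. The following bounds hold for every pooled sample with a regular neighborhood, and their constants do not depend on $k$.

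\begin{prop}\label{finite}
Let the neighborhood be regular. Then
\begin{equation}\label{up}
\E_*D^+\le8\tau^2,\qquad \E_*D^-\le6(\tau^2+L).
\end{equation}
If the samples are balanced, then also
\begin{equation}\label{low}
\Pb_*\{D^+\ge c\min(\tau^2,\tau^4)\}\ge c,\qquad \Pb_*\{D^-\ge L/9\}\ge c,
\end{equation}
\begin{equation}\label{self}
\Var_*D^+\le C(1+\E_*D^+).
\end{equation}
\end{prop}

\noindent\emph{Proof:} If $d\ell=0$, then $D^+=D^-=\tau=L=0$. Otherwise put $\Xi=W_{\ell+a/\tau}$, so that $\E_*\Xi^2=\tau^2$.

\emph{Upper bounds.} Let $t\ge0$, $z\in2(p(x)+\ell t)\cR$ and $|z|\le2t$. With $\lambda=2(t+\tau p(x)/a)$ we have $z\in\lambda(\ell+a/\tau)\cR$ and $|z|\le\lambda$. Consequently
\begin{equation}\label{star}
|z\cdot e|\le2\,\Xi\,(t+\tau p(x)/a).
\end{equation}
For an admissible tuple and any $v\in\cS$, Lemma \ref{graph}(a) lets us use (\ref{star}) with $z=Av$ and $t^2=|Av|^2+|v-x|^2$. So
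\[
D^+\le\max_{t\ge0}\{4\Xi(t+\tau p(x)/a)-t^2\}=4\Xi^2+4\Xi\tau p(x)/a .
\]
Next let $v$ attain the minimum in (\ref{L}). Then (\ref{star}) applies with $z=Av$ and $t=\sqrt\Lambda$, and $|Av|\le2dp(v)$. Evaluating (\ref{var}) at this $v$ yields
\[
D^-\le4\Lambda+4\Xi(\sqrt\Lambda+\tau p(x)/a).
\]
The Cauchy--Schwarz inequality now gives (\ref{up}).

\emph{Lower bound for $D^+$.} We claim that
\begin{equation}\label{comp}
D^+\ge2z\cdot e-|z|^2-t^2\qquad\text{whenever } t\ge0,\quad z\in\tfrac13(p(x)+\ell t)\cR .
\end{equation}
Take a unit vector $v_0\in\cS$ with $p(v_0)=\ell$. One of the vectors $v=x\pm tv_0$ satisfies $p(v)\ge\max(p(x),\ell t)$, so $z=p(v)z_1$ with $z_1\in\frac23\cR$. Choose a linear $\phi$ with $|\phi|\le p$ and $\phi(v)=p(v)$. Lemma \ref{graph}(b) and (\ref{var}) give (\ref{comp}).

By Lemma \ref{conc}(b), the event $\Xi\ge\tau/2$ has conditional probability at least $\theta/16$. Let $z_0$ attain the maximum that defines $\Xi$. There are two cases.

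If $\ell\le\theta a/22$, Lemma \ref{conc}(b) gives $\Pb_*\{p(x)<a/2\}\le\theta/32$. With conditional probability at least $\theta/32$, therefore, both $\Xi\ge\tau/2$ and $p(x)\ge a/2$. On this event we may use (\ref{comp}) with $z=hz_0$, $t=3h$ and $h=\tau/20$. It gives $D^+\ge h\tau-10h^2=\tau^2/40$.

If $\ell>\theta a/22$, then $\ell+a/\tau\le K\ell$, where $K=1+22/(\theta\tau)$. On the event $\Xi\ge\tau/2$ use (\ref{comp}) with $z=hz_0$, $t=3Kh$ and $h=\tau/(20K^2)$. It gives
\[
D^+\ge h\tau-10K^2h^2=\frac{\tau^2}{40K^2}\ge c\min(\tau^2,\tau^4).
\]

\emph{Lower bound for $D^-$.} Choose $z\in\frac23\cR$ with $|z|=2d/3$ and $z\cdot e\le0$. The function $F(t)=|z|^2t^2-2(z\cdot e)t$ is convex, and it increases for $t\ge0$. Let $v_*$ minimize $F(p(v))+|v-x|^2$ on $\cS$. The first order condition provides a subgradient $\phi$ of $p$ at $v_*$ such that
\[
2(x-v_*)\cdot v=F'(p(v_*))\,\phi(v)\qquad\text{for all }v\in\cS .
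\]
As $p$ is a seminorm, $|\phi|\le p$ and $\phi(v_*)=p(v_*)$. Hence $v_*$ is a stationary point, and so a minimizer, of the convex quadratic $F(\phi(v))+|v-x|^2$. For the admissible tuple with $Av=\phi(v)z$, formula (\ref{var}) now gives
\[
T(\vg)-T(\vf)=F(p(v_*))+|v_*-x|^2\ge\tfrac49\Lambda .
\]
As a function of $e$, $\sqrt\Lambda$ is a seminorm that vanishes at $\one$. By Lemma \ref{conc}(b), $\Lambda\ge L/4$ with conditional probability at least $\theta/16$. This proves (\ref{low}).

\emph{The variance.} Fix $e$ and take a maximizing map $U$, with $v+s(Uv)$ the projection of $e$ on its score space. Write $Uv=p(v)u$ with $u\in\cK$, and replace $U$ by $\phi(\cdot)u$, where $|\phi|\le p$ and $\phi(v)=p(v)$. The new score space contains the old projection, so the new map is still maximizing. That space also contains $\ker\phi$, and hence all vectors of $\cS$ orthogonal to some unit vector $\xi\in\cS$.

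Let $\tilde P$ be the projection on the new score space and $M=\tilde P-P$. Then $-\delta^tM\delta\le(\xi\cdot\delta)^2$. The set of admissible tuples does not depend on $e$, so
\[
D^+(e)-D^+(e')\le e^tMe-e'^tMe'\le2Me\cdot\delta+|\delta|\,|\xi\cdot\delta| .
\]
By (\ref{poin}) and (\ref{step}), $\Var_*D^+\le C(\E_*|Me|^2+1)$.

It remains to bound $t=|Me|$. By Lemma \ref{graph}(a), $\tilde Pe=v_1+z$ with $v_1\in\cS$ and $z=Av_1$. Thus $t^2=|v_1-x|^2+|z|^2$ and $z\in2(p(x)+\ell t)\cR$. Also $2z\cdot e=D^++t^2\ge t^2$. Apply (\ref{comp}) with $z/74$ and $3t/37$ in place of $z$ and $t$:
\[
D^+\ge\frac{t^2}{74}-\frac{t^2}{74^2}-\frac{9t^2}{37^2}=\frac{t^2}{148}.
\]
This proves (\ref{self}). \qed

We turn to limits as $N\to\infty$. The law of the curves, the number $k$ and the neighborhood may all depend on $N$. For an estimator $\tvg$ put
\[
R_N(y)=\Pb\{Q(\tvg)>y\}-\Pb\{\chi^2_k>y\}.
\]
We say that $\tvg$ is \emph{chi-square} if $\sup_y|R_N(y)|\to0$, and that it \emph{keeps the level} if $\sup_yR_N(y)\to0$. The reference is itself admissible, so it must be chi-square if all admissible estimators are. Lemma \ref{ref} below gives a way to check this.

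\begin{prop}\label{main}
Let the samples be balanced and $k=o(N)$. Suppose that the neighborhood is regular with probability tending to one and that the reference is chi-square.

(a) Every admissible estimator keeps the level if and only if $\tau^2=o_P(\sqrt k)$. An equivalent condition is $w(\ell+ak^{-1/4})=o_P(k^{1/4})$.

(b) Every admissible estimator is chi-square if and only if $\tau^2+L=o_P(\sqrt k)$.

(c) Suppose that $k\to\infty$ and $\tau^2=o_P(k)$, and put $\Delta=\E_*D^+$. Then $\max_{\vf}T(\vf)=T(\vg)+\Delta+o_P(\sqrt k)$. Uniformly in $y$,
\[
\sup_{\tvg}\Pb\{q(T(\tvg)-\Delta)>y\}-\Pb\{\chi^2_k>y\}\to0,
\]
where the supremum is over admissible estimators.

The conditions in (a) and (b) are sufficient without balance.
\end{prop}

\noindent\emph{Proof:} The event that the neighborhood is not regular is blind and negligible. We ignore it, and set the estimators constructed below equal to $\vg$ on it.

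Let $Q_0=Q(\vg)$, and let $Q^+$ and $Q^-$ be the largest and smallest admissible values of $Q$. Since $Q_0=O_P(k)$, also $T(\vg)=O_P(k)$. We have $q'\ge1/2$ on $[0,N-1)$, and $q'\to1$ uniformly on any range $|t|=o(N)$. Therefore
\begin{equation}\label{eq}
D^\pm=o_P(\sqrt k)\quad\Longleftrightarrow\quad Q^\pm-Q_0=o_P(\sqrt k).
\end{equation}
Moreover $\sup_{k,y}\Pb\{y\le\chi^2_k\le y+\eta\sqrt k\}\to0$ as $\eta\to0$. Adding a term $o_P(\sqrt k)$ to $Q_0$ thus preserves the chi-square approximation. Every admissible estimator satisfies $Q^-\le Q(\tvg)\le Q^+$. Sufficiency in (a) and (b) now follows from (\ref{up}) and the conditional Markov inequality.

For necessity, let $\psi(y)=\arctan((y-k)/\sqrt k)$. Suppose that $\tvg$ keeps the level and $Q(\tvg)\ge Q_0$. Then
\[
0\le\E\{\psi(Q(\tvg))-\psi(Q_0)\}
=\int\psi'(y)\big[\Pb\{Q(\tvg)>y\}-\Pb\{Q_0>y\}\big]\,dy\le o(1).
\]
As $(Q_0-k)/\sqrt k$ is tight, it follows that
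\begin{equation}\label{order}
Q(\tvg)-Q_0=o_P(\sqrt k).
\end{equation}
Applying this to the maximizing estimator gives $D^+=o_P(\sqrt k)$. For $0<\eta\le1$, (\ref{low}) shows that
\[
\Pb\{D^+\ge c\eta^2\sqrt k\}\ge c\,\Pb\{\tau^2\ge\eta\sqrt k\},
\]
and so $\tau^2=o_P(\sqrt k)$. If the minimizing estimator is chi-square, the same argument with the order reversed gives $D^-=o_P(\sqrt k)$. Then (\ref{low}) gives $L=o_P(\sqrt k)$.

For the equivalent condition in (a), note that $\tau\le\eta k^{1/4}$ exactly when $w(\ell+a\eta^{-1}k^{-1/4})\le\eta k^{1/4}$. For $\eta\le1$, the left side lies between $w(\ell+ak^{-1/4})$ and $\eta^{-1}w(\ell+ak^{-1/4})$.

In (c), (\ref{up}) and (\ref{self}) give $\Var_*D^+=o_P(k)$, which proves the expansion. Hence $q(\max T-\Delta)=Q_0+o_P(\sqrt k)$. The last assertion follows because $q$ is increasing. \qed

The next result returns to the setting of \citet{boq}. No convexity is required of the class, and regularity is no longer a hypothesis.

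\begin{prop}\label{fixed}
Fix $k$, the law of $X$, a set $\cG\subset L^2(J)$ and nonrandom $g_1,\dots,g_k\in\cG$. Assume that $(\langle X,g_j\rangle)_{j\le k}$ has a finite nonsingular covariance matrix. Call $\tvg$ consistent if $\tilde g_j\in\cG$ and $\|\tilde g_j-g_j\|\to0$ in probability for each $j$. For balanced samples the following are equivalent.

(a) Every consistent estimator is chi-square.

(b) Every consistent estimator keeps the level.

(c) For each $j$ and each sequence $\eps_N\to0$,
\[
\sup\{|\nu(g-g_j)|:\ g\in\cG,\ \|g-g_j\|\le\eps_N\}\to0\quad\text{in probability.}
\]
If $\cG$ contains a ball around some $g_j$, they are also equivalent to $\E\|X\|^2<\infty$. This moment condition implies (a) for every $\cG$, whenever $\min(m,n)\to\infty$.
\end{prop}

\noindent\emph{Proof:} By the central limit theorem and the law of large numbers, $\vg$ is chi-square and the Gram matrix of its scores has a nonsingular limit. Given $\eps_N\to0$, write $\cU_j=\{g-g_j:g\in\cG,\ \|g-g_j\|\le\eps_N\}$. All limits of random variables below are in probability.

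\emph{Sufficiency.} For a consistent $\tvg$, choose $\eps_N\to0$ so that $\tilde g_j-g_j\in\cU_j$ for all $j$ with probability tending to one. Replace $\tvg$ by $\vg$ on the exceptional event. Then $\tvg$ is admissible for $p(\gamma)=\sum|\gamma_j|$ and the closed symmetric convex hull $\cK$ of the sets $\cU_j$.

Put $M^2=\E_*\sup_{u\in\cK}\nu(u)^2$. For balanced samples, (c) and Lemma \ref{conc}(b) give $M\to0$. If $\E\|X\|^2<\infty$, then $M^2\le\eps_N^2\tr\hat\Sigma\to0$ by (\ref{iso}), for any sample sizes. On $\cK$ we have $|s(u)|\le M$, and $r(u)\cdot e=\nu(u)-s(u)\cdot x$. Thus
\[
\kappa\le\ell M,\qquad d\le M,\qquad w(t)\le(1+\sqrt k)Mt .
\]
Since $\ell$ and $a$ are $O_P(1)$, (\ref{tau}) and (\ref{Lb}) show that $\kappa$, $\tau$ and $L$ tend to zero. Proposition \ref{main}(b) gives (a). Clearly (a) implies (b).

\emph{A preliminary bound.} The diagonal entries $h_i$ of $P$ are $(N-1)^{-1}$ times the squared sample Mahalanobis distances of the reference projections from their mean. These projections are square integrable. Therefore $\max_ih_i\to0$, and $\sum_{i:\|Z_i\|>R}h_i$ converges to a constant that tends to zero as $R\to\infty$. We claim that
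\begin{equation}\label{orth}
\eta_N:=\sup_{\|u\|\le\eps_N}\frac{|Ps(u)|}{1+|s(u)|}\to0 .
\end{equation}
Let $y_i=\langle Z_i,u\rangle/\sqrt{N-1}$, so that $y=s(u)+\mu\one$ for a scalar $\mu$. For large $R$, the set $\{i:\|Z_i\|\le R\}$ has at least $N/2$ elements with probability tending to one. The restriction of $y$ to this set has norm at most $2R\eps_N$. Hence $|\mu|\sqrt{N/2}\le|s(u)|+2R\eps_N$, and $|y|\le3|s(u)|+3R\eps_N$. It follows that
\[
|Ps(u)|=|Py|\le2R\eps_N+\Big(\sum_{i:\|Z_i\|>R}h_i\Big)^{1/2}\big(3|s(u)|+3R\eps_N\big).
\]
Letting $N$ and then $R$ tend to infinity proves (\ref{orth}). When $\eta_N\le1/2$, we have $|Ps(u)|\le2\eta_N(1+|r(u)|)$ for $\|u\|\le\eps_N$.

\emph{Necessity.} Assume (b), and fix $j$ and $\eps_N\to0$. Let $u$ range over a countable dense subset of $\cU_j$ that contains $0$. Let $T_u$ be the value of $T$ when $g_j$ alone is changed, to $g_j+u$.

Let $\xi\in\cS$ be the unit vector orthogonal to the other $k-1$ scores with $\sigma=s(g_j)\cdot\xi>0$. The number $\sigma$ has a positive limit. Put $\zeta=\xi\cdot e$ and $y_u=(\sigma+s(u)\cdot\xi)\xi+r(u)$. By (\ref{orth}), all $y_u$ are nonzero on a blind event whose probability tends to one. We work on that event, where
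\[
T_u-T_0=\frac{(y_u\cdot e)^2}{|y_u|^2}-\zeta^2 .
\]
Choose an estimator with $T_u\ge\max(T_0,\sup_{u'}T_{u'}-1/N)$. It is consistent, so (\ref{order}) gives
\begin{equation}\label{sup}
\sup_u\,(T_u-T_0)\to0 .
\end{equation}

We first show that $d_N=\sup_u|r(u)|\to0$. Choose a blind $u$ with $|r(u)|\ge d_N/2$, and put $\xi'=y_u/|y_u|$ and $V=T_u-T_0$. Then $\E_*V=0$ by (\ref{iso}), $V_+\to0$ by (\ref{sup}), and $\E_*V^4\le C$ by Lemma \ref{conc}(b). Hence $\E_*V^2\to0$ and $\E_*V\zeta^2\to0$.

On the other hand, $\E_*(y\cdot e)^4$ is a symmetric homogeneous quartic polynomial in $y$. For $y\perp\one$ it therefore equals $\alpha_N|y|^4+\beta_N\sum y_i^4$, and for unit $y$ it lies in $[1,C]$. Evaluate it at unit vectors whose nonzero entries have equal modulus, first with $2$ and then with $2\lfloor N/2\rfloor$ such entries. This shows that $\beta_N=O(1)$ and $\liminf\alpha_N\ge1$. By polarization and $\xi_i^2\le h_i$,
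\[
\E_*V\zeta^2=-\tfrac23\alpha_N\{1-(\xi\cdot\xi')^2\}+O(\max_ih_i).
\]
So $|r(u)|/|y_u|\to0$. Since $|y_u|\le\sigma+1+2|r(u)|$ when $\eta_N\le1/2$, we get $d_N\to0$.

Consequently $y_u/|y_u|=(1+o_P(1))\xi+(\sigma^{-1}+o_P(1))r(u)$, where the scalar errors are uniform in $u$. Let $W=\sup_ur(u)\cdot e\ge0$. On the event $\zeta\ge0$,
\[
\sup_u\,(T_u-T_0)\ge(1+o_P(1))\,W^2/\sigma^2-o_P(1).
\]
By Lemma \ref{conc}(a), $W-\E_*W\to0$. With (\ref{sup}), this gives $(\E_*W)1_{\{\zeta\ge0\}}\to0$. Lemma \ref{conc}(b) gives $\E_*\zeta_+=\E_*|\zeta|/2\ge c$, so $\Pb_*\{\zeta\ge0\}\ge c^2$ by the Cauchy--Schwarz inequality. Since $\E_*W$ is blind, it must tend to zero, and so does $W$.

The same argument on the event $\zeta\le0$ treats $\sup_u(-r(u)\cdot e)$. Finally, $|\nu(u)-r(u)\cdot e|\le2\eta_N(1+d_N)|x|\to0$. This proves (c).

\emph{The moment condition.} If $\cG$ contains a ball around $g_j$, then (c) and Lemma \ref{conc}(b) give $\eps_N^2\tr\hat\Sigma\to0$ for every $\eps_N\to0$. But
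\[
\tr\hat\Sigma\ge\frac1{2N}\sum_{i\le N/2}\|Z_{2i}-Z_{2i-1}\|^2,
\]
which tends to infinity if $\E\|X\|^2=\infty$. A slowly decreasing $\eps_N$ then gives a contradiction. \qed

For a growing or random reference, the hypothesis of Proposition \ref{main} can be checked from the leverages $h_i=P_{ii}$. The next lemma is a routine consequence of Theorem 3.2 of \citet{fk}, in the following special case. Let $V$ be a sum of independent centered vectors $V_i\in\R^k$, $k\ge2$, with identity covariance, and let $b_j=\sum_i\E|V_i|^j$. Then the Kolmogorov distance between $|V|^2$ and $\chi^2_k$ is at most an absolute constant times
\begin{equation}\label{FK}
(b_4/k+b_3/k^{3/2})^{1/4}+((b_3+b_4)/k)^{1/3}.
\end{equation}

\begin{lemma}\label{ref}
Let the samples be balanced and $k=o(N^{2/3})$. If the $s(g_j)$ are linearly independent with probability tending to one and $\sum_ih_i^2=o_P(k)$, then $\vg$ is chi-square.
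\end{lemma}

\noindent\emph{Proof:} Let $B$ be an independent binomial $(N,m/N)$ variable. Add to $I$, or remove from it, a uniformly chosen set $H$ of $j=|B-m|$ indices, so as to obtain a set $I^\circ$ of size $B$. The indicators of $I^\circ$ are independent. Define $e^\circ$ as $e$, with $I^\circ$ in place of $I$.

The vector $V=\sqrt{N/(N-1)}\,Pe^\circ$ has identity covariance on $\cS$. With $\eta=\sum h_i^2/k\le1$, we have $b_3\le Ck\sqrt\eta$ and $b_4\le Ck\eta$. Conditionally on the $Z_i$, the bound (\ref{FK}) is at most $C\eta^{1/8}$. For $k=1$ the Berry--Esseen theorem gives the same estimate.

Now $Pe^\circ=x\pm c_NP\one_H$. Given $B$, the set $H$ is uniform, so $|P\one_H|^2$ has mean at most $jk/(N-1)$. Given $B$ and $I$, the set $H$ is a simple random sample from $I$ or from its complement, and on these sets the entries of $x$ sum to $\pm|x|^2/c_N$. The conditional mean of $|x\cdot\one_H|$ is therefore at most $C(|x|\sqrt{j/N}+|x|^2j/N)$. Since $\E j\le\sqrt N$ and $\E_*|x|^2=k$,
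\[
\E_*\big||V|^2-T(\vg)\big|\le C(\sqrt k\,N^{-1/4}+kN^{-1/2})=o(\sqrt k).
\]
Lastly, $Q(\vg)-T(\vg)=O_P(k^2/N)=o_P(\sqrt k)$. \qed

\section{Evaluation of the conditions on examples}\label{sec4}

In this section the samples are balanced, $\cK$ is the unit ball of $L^2(J)$, and $p(\gamma)=\sum\eps_j|\gamma_j|$. Admissibility then means $\|f_j-g_j\|\le\eps_j$ for all $j$.

\subsection{Directions near the pooled principal components}

Let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $\hat\Sigma$, and take its first $k$ orthonormal eigenfunctions as the reference. Put
\[
A_1=\sum_{j\le k}\eps_j\hat\lambda_j^{-1/2},\qquad A_2=\sum_{j\le k}\eps_j^2\hat\lambda_j^{-1}.
\]

\begin{cor}\label{pc}
Suppose that $k=o(N)$, $\Pb\{\hat\lambda_k>0\}\to1$, $\sum\eps_j^2\le1/4$, and that the reference is chi-square. Every admissible estimator keeps the level if and only if
\begin{equation}\label{pca}
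\sum_{l>k}\min\{(A_2+A_1^2/\sqrt k)\,\hat\lambda_l,\,1\}=o_P(\sqrt k).
\end{equation}
Every admissible estimator is chi-square if and only if, in addition, $A_1^2\hat\lambda_{k+1}=o_P(\sqrt k)$.
\end{cor}

\noindent\emph{Proof:} The $s(g_j)$ are orthogonal, with squared lengths $\hat\lambda_j$, and $Ps(u)=\sum_j\langle u,g_j\rangle s(g_j)$. Hence $\kappa^2=\sum\eps_j^2$, $\ell^2=A_2$ and $d^2=\hat\lambda_{k+1}$, so that $\ell d\le1/2$. Also $p(x)=\sum\eps_j|\nu(g_j)|/\hat\lambda_j$. By (\ref{iso}) and Lemma \ref{conc}(b), $cA_1\le a\le A_1$.

The set $\cR$ is an ellipsoid with squared semi-axes $\hat\lambda_l$, $l>k$. The intersection of $t\cR$ with the unit ball contains the ellipsoid with squared semi-axes $\min(t^2\hat\lambda_l,1)$, and is contained in $\sqrt2$ times that ellipsoid. By (\ref{iso}),
\[
\sum_{l>k}\min(t^2\hat\lambda_l,1)\le w(t)^2\le2\sum_{l>k}\min(t^2\hat\lambda_l,1).
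\]
Now apply Proposition \ref{main} and (\ref{Lb}). \qed

No gap between eigenvalues is required, so the reference need not converge. The corollary also shows that the two conditions of Proposition \ref{main} are distinct. Suppose that $k\to\infty$, that $\hat\lambda_1,\dots,\hat\lambda_{k+1}$ are of order one and the others vanish, and that $\eps_j=\eps\le1/(2\sqrt k)$. Then (\ref{pca}) always holds, but all admissible estimators are chi-square only when $\eps=o(k^{-3/4})$.

\subsection{Polynomially decaying eigenvalues}

Let $X$ have a fixed law, with Karhunen--Lo\`eve expansion $X=\E X+\sum_j\sqrt{\lambda_j}\,\xi_j\varphi_j$. The $\xi_j$ are standardized and uncorrelated, but need not be independent. Write $\Phi$ for the standard normal distribution function, and $z_\alpha$ and $\chi^2_{k,\alpha}$ for upper $\alpha$-quantiles.

\begin{prop}\label{poly}
Suppose that $\lambda_j\sim\lambda j^{-b}$ with $\lambda>0$ and $b>1$, and that $\sup_j\E\xi_j^8<\infty$. Let $k\to\infty$ with $k=o(N^{2/3})$. Consider all estimators with $\max_{j\le k}\|\tilde g_j-\varphi_j\|\le\eps$, where $\eps=\eps_N$. They are all chi-square if and only if $k\eps\to0$. If $k\eps\to\omega\in[0,\infty]$, then for $0<\alpha<1$,
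\begin{equation}\label{size}
\sup_{\tvg}\Pb\{Q(\tvg)>\chi^2_{k,\alpha}\}\to
1-\Phi\Big(z_\alpha-\frac{4\omega}{(b+2)\sqrt{\pi(b-1)}}\Big).
\end{equation}
\end{prop}

\noindent\emph{Proof:} Take $g_j=\varphi_j$, and suppose first that $\omega<\infty$. Let $\Gamma_{jl}$ be the pooled sample covariance of $\xi_j$ and $\xi_l$, and let $\Gamma=(\Gamma_{jl})_{j,l\le k}$.

We use Rudelson's inequality in the form given by \citet[Theorem 5.48]{ver}. For i.i.d.\ vectors $V_i\in\R^k$ with $\E V_iV_i^t=\mathrm{Id}$,
\[
\E\Big\|\frac1N\sum_iV_iV_i^t-\mathrm{Id}\Big\|\le C\max(\beta^{1/2},\beta),\qquad
\beta=\frac{\log 2k}{N}\,\E\max_i|V_i|^2 .
\]
For the vectors of the first $k$ standardized scores, $\E\max_i|V_i|^2=O(kN^{1/4})$, so $\beta\to0$. Also $|\bar V|^2=O_P(k/N)$. Thus $\|\Gamma-\mathrm{Id}\|=o_P(1)$. Since $h_i\le\|\Gamma^{-1}\|\,|V_i-\bar V|^2/(N-1)$, we get $\sum h_i^2=O_P(k^2/N)$. By Lemma \ref{ref}, the reference is chi-square.

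Let $\Pi$ be the projection of $L^2(J)$ on the orthogonal complement of $\varphi_1,\dots,\varphi_k$, and put $\rho^2=\sum_{l>k}\lambda_l\sim k\lambda_k/(b-1)$. Uniformly in $j$ and $l$, $\E(\Gamma_{jl}-1_{\{j=l\}})^2=O(1/N)$. With $\|\cdot\|_2$ the Hilbert--Schmidt norm, it follows that
\begin{align*}
\|s\Pi\|_2^2&=\sum_{l>k}\lambda_l\Gamma_{ll}=\rho^2(1+o_P(1)),\\
\|Ps\Pi\|_2^2&\le\|\Gamma^{-1}\|\sum_{j\le k<l}\lambda_l\Gamma_{jl}^2=O_P(k\rho^2/N),\\
d^2&\le\|\Pi\hat\Sigma\Pi\|\le\lambda_{k+1}+O_P(\rho^2/\sqrt N)=o_P(\lambda_k\sqrt k).
\end{align*}
Let $W=\max_{z\in\cR}z\cdot e$. The first two lines give $\E_*W^2=\rho^2(1+o_P(1))$. The third and Lemma \ref{conc}(a) then give $W/\rho\to1$ in probability.

Next, $\ell^2\le\|\Gamma^{-1}\|\,\eps^2k/\lambda_k=O_P(1/(k\lambda_k))$. Hence $\ell\rho=O_P(1)$, and
\[
\kappa\le\eps\sqrt k+\ell\|Ps\Pi\|_2=o_P(1),\qquad L\le k\ell^2d^2=o_P(\sqrt k).
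\]
The two parts of Lemma \ref{graph}, the second used with $v=x$, give
\[
\frac{2p(x)W}{1+\kappa}-p(x)^2d^2\le D^+\le\frac{2p(x)W}{1-\kappa}+\frac{\ell^2W^2}{(1-\kappa)^2}.
\]
As $p(x)\le\ell|x|$ and $|x|^2=O_P(k)$, we conclude that $D^+=2\rho\,p(x)+o_P(\sqrt k)$.

Put $\zeta_j=\nu(\varphi_j)/\sqrt{\lambda_j}$ for $j\le k$. Then $p(x)=\eps\sum_j\lambda_j^{-1/2}|(\Gamma^{-1}\zeta)_j|$. Replacing $\Gamma^{-1}\zeta$ by $\zeta$ changes the sum by $o_P(k\lambda_k^{-1/2})$. By Lyapunov's theorem, the pairs $(\zeta_j,\zeta_l)$ with $j\ne l$ are asymptotically standard normal, uniformly in the indices, and their fourth moments are bounded. So $\E|\zeta_j|\to\sqrt{2/\pi}$ and $\mathrm{Cov}(|\zeta_j|,|\zeta_l|)\to0$ uniformly. Chebyshev's inequality gives
\[
\sum_{j\le k}\lambda_j^{-1/2}|\zeta_j|=\big(\sqrt{2/\pi}+o_P(1)\big)\frac{2k}{(b+2)\sqrt{\lambda_k}} .
\]
Therefore $D^+/\sqrt{2k}\to4\omega/\{(b+2)\sqrt{\pi(b-1)}\}$ in probability. Since $Q^+=Q_0+D^++o_P(\sqrt k)$ and $(Q_0-k)/\sqrt{2k}$ is asymptotically standard normal, (\ref{size}) follows. The case $\omega=\infty$ follows by monotonicity in $\eps$.

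If $k\eps\to0$, then $D^+=o_P(\sqrt k)$, so all the estimators keep the level. Proposition \ref{main}(a) gives $\tau^2=o_P(\sqrt k)$, and part (b) shows that they are all chi-square. If $k\eps\not\to0$, then (\ref{size}) applies along a subsequence with $\omega>0$, and some estimator does not keep the level. \qed

The range $k=o(N^{2/3})$ is the one in which Hotelling's statistic is chi-square for Gaussian data and known directions. For Brownian motion $b=2$, and the shift in (\ref{size}) is $\omega/\sqrt\pi$. Errors of size $1/k$, which vanish uniformly over the directions, can thus raise the limiting size of a 5\% test to about 14\%. Errors of size $3/k$ can raise it above 50\%.

These thresholds concern all estimators of a given accuracy, as does the theorem of \citet{boq}. A particular estimator with additional structure may be chi-square at a lower accuracy. The proofs also use the equality of the two laws, so they do not cover the hypothesis of equal means with unequal covariances treated by \citet{fhks}.

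\section{Acknowledgements}

Several devices in the proofs are borrowed. Bounding the variance of a maximum through its maximizer is a standard use of Poincar\'e-type inequalities; see \citet[Ch.~3]{blm}. The coupling in Lemma \ref{ref} is due to \citet{haj}. The local width of an ellipsoid, used in Corollary \ref{pc}, is computed as in \citet{men}.

\end{document}
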